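# A Spectral Johnson–Lindenstrauss Lemma for All Radial Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the dimension of a dataset can be reduced without changing its kernel matrices. Formally, we want a random linear map under which the regularized kernel matrix $K+\lambda I$ is preserved, as a quadratic form, up to a factor $1\pm\varepsilon$. We prove that $\widetilde O(s/\varepsilon^2)$ dimensions suffice, where $s$ bounds the statistical dimension of $K$. The map can be Gaussian, or sparse with $\widetilde O(1/\varepsilon)$ non-zero entries per column, and the radius of the data plays no role. One draw of the map works simultaneously for all bandwidths and all radial kernels that are positive definite in every dimension, whenever the statistical dimension is at most $s$. The dimension is optimal up to logarithmic factors, and these cannot be removed entirely. Finally, we derive guarantees for kernel ridge regression and for the kernel operators of arbitrary distributions.

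## 1. Introduction

Given points $x_1,\dots,x_n\in\mathbb R^d$, a radial kernel $k$ and a matrix $S\in\mathbb R^{m\times d}$, consider the kernel matrices before and after projection:
$$K_{ab}:=k(\|x_a-x_b\|),\qquad \widetilde K_{ab}:=k(\|Sx_a-Sx_b\|).$$
We look for the smallest $m$ such that a random $S$, drawn without seeing the data, gives
$$(1-\varepsilon)(K+\lambda I)\ \preceq\ \widetilde K+\lambda I\ \preceq\ (1+\varepsilon)(K+\lambda I). \tag{1.1}$$
The natural benchmark is the *statistical dimension* $s_\lambda(K):=\operatorname{tr}\big(K(K+\lambda I)^{-1}\big)$. For $k(0)=1$ it is at most $\min(n,n/\lambda)$, and it is often much smaller.

Condition (1.1) is the standard requirement for replacing one kernel matrix by another. It controls the bias of kernel ridge regression for all targets at once, and it yields preconditioners (Avron et al., 2017b). Random projection is also used as a preprocessing step for Gaussian process regression (Guhaniyogi & Dunson, 2016). Its output is again a Euclidean dataset, so the kernel and its bandwidth can be chosen after the original data have been discarded.

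For the linear kernel, $m=O(s_\lambda/\varepsilon^2)$ suffices (Cohen et al., 2016; Avron et al., 2017a). For radial kernels, applying the lemma of Johnson & Lindenstrauss (1984) entry by entry gives only $m=O((n/\varepsilon\lambda)^2\log n)$. Song et al. (2021) use a subspace embedding of the span of the data inside a polynomial kernel sketch, which takes at least $n$ dimensions. A separate line of work builds *non-linear* feature maps. Random Fourier features (Rahimi & Recht, 2007) achieve (1.1) with $\widetilde O(n/\lambda\varepsilon^2)$ features (Avron et al., 2017b). Nearly $s_\lambda$ features can be obtained by data-dependent sampling (Musco & Musco, 2017), obliviously for some kernels on the line (Erdélyi et al., 2020), and for the Gaussian kernel by sketching in time polynomial in the radius (Ahle et al., 2020; Woodruff & Zandieh, 2020). Other maps preserve individual kernel values or distances (Chen & Phillips, 2017; Mahabadi et al., 2026). Each of these maps is built for one kernel. We know of no earlier bound in terms of $s_\lambda$ for a linear projection of the inputs, even for the Gaussian kernel at a single bandwidth.

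We prove that
$$m=O\Big(\frac{s}{\varepsilon^2}\,\log^6\frac{ns}{\varepsilon\delta\lambda_0}\Big)$$
Gaussian rows suffice. With probability $1-\delta$, (1.1) then holds for all radial kernels and all $\lambda\ge\lambda_0$ with $s_\lambda(K)\le s$ (Theorem 8).

The difficulty is that small distortion does not imply (1.1). Multiplying all squared distances by $1+\eta$ can change the quadratic form of a Gaussian kernel matrix by a factor of order $\eta^2 s_\lambda$. We must therefore use cancellation among the errors of the projection. Let $G_t$ be the Gaussian kernel matrix at scale $t$, and let $Y$ be the matrix of errors in the squared distances. The proof has the form
$$G_u\circ Y\text{ is small for all }u\le t\ \overset{\text{(a)}}{\Longrightarrow}\ \widetilde G_t\approx G_t\ \overset{\text{(b)}}{\Longrightarrow}\ \widetilde K\approx K .$$
The premise is linear in $S^\top S-I$, so matrix concentration applies to it. Step (a) moves continuously from the original metric to the projected one. The part of the metric that is already projected enters only through an entrywise product with a correlation matrix, which cannot increase the error. Step (b) writes $K$ as a mixture of Gaussian kernels and gives each scale its own regularizer, so that the cost does not depend on the range of scales.

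We also show that $\Omega(s)$ dimensions are necessary for every non-constant kernel, even for non-linear maps that see the data. For oblivious linear maps and the Gaussian kernel, $\Omega(s/\varepsilon^2)$ are necessary. Finally, we show that projection increases the statistical dimension by at most a constant factor, and we extend the main theorem from finite sets to distributions.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\circ$ for the entrywise product, and $\pm A\preceq M$ for $-M\preceq A\preceq M$. We call $\widetilde K$ an *$(\varepsilon,\lambda)$-approximation* of $K$ if (1.1) holds. The notation $\widetilde O$ hides logarithmic factors.

Let $\mathcal K$ be the class of functions
$$k(\rho)=\int_{[0,\infty)} e^{-t\rho^2/2}\,d\mu(t),\qquad \mu\text{ a probability measure}. \tag{2.1}$$
By Schoenberg (1938), these are exactly the continuous radial kernels with $k(0)=1$ that are positive definite in every dimension. The class contains the Gaussian, Laplace ($e^{-\rho}$), Matérn and rational quadratic kernels at all bandwidths. Define
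$$D_{ab}=\|x_a-x_b\|^2,\qquad (G_t)_{ab}=e^{-tD_{ab}/2},\qquad (Y_\Delta)_{ab}=(x_a-x_b)^\top\Delta(x_a-x_b).$$
A tilde denotes the same object for the projected points, and $Y:=\widetilde D-D=Y_{S^\top S-I}$. For $w\sim\mathcal N(0,I_d)$,
$$G_t=\mathbf E[z_tz_t^*],\qquad z_t:=\big(e^{\mathrm i\sqrt t\langle w,x_a\rangle}\big)_{a\le n}. \tag{2.2}$$

If $H\succeq0$ has unit diagonal, the Schur product theorem gives
$$\pm A\preceq\alpha(M+\lambda I)\quad\Longrightarrow\quad\pm A\circ H\preceq\alpha(M\circ H+\lambda I). \tag{2.3}$$
Bouhsine (2026) also uses this transfer for kernel sketches. On positive semidefinite Hermitian matrices, $s_\lambda(\cdot)$ is monotone, concave and unitarily invariant. Moreover, $s_{\lambda/c}(A)=s_\lambda(cA)$ for $c>0$, and this is at most $c\,s_\lambda(A)$ for $c\ge1$.

We consider two projections. The *Gaussian projection* has independent $\mathcal N(0,1/m)$ entries. The *sparse projection* stacks $\kappa$ copies of CountSketch (Charikar et al., 2002). It has $m=\kappa B$ rows and costs $O(\kappa)$ operations per non-zero input entry.

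> **Algorithm 1** Sparse projection (Kane & Nelson, 2014)
> 1. **Input:** sparsity $\kappa$, number of buckets $B$
> 2. For $l\in[\kappa]$ and $i\in[d]$, draw $h_l(i)\in[B]$ and $\sigma_l(i)\in\{\pm1\}$ uniformly and independently.
> 3. Let $S_l\in\mathbb R^{B\times d}$ have $i$-th column $\sigma_l(i)e_{h_l(i)}$.
> 4. **Output:** $S=\kappa^{-1/2}[S_1;\dots;S_\kappa]$

For a random matrix or scalar, let $\|Z\|_{L_p}=(\mathbf E\|Z\|^p)^{1/p}$. We use the following matrix Rosenthal inequality, stated after the usual symmetrization and Hermitian dilation.

**Theorem 1 (Chen et al., 2012, Theorem A.1).** *Let $Z_i$ be independent mean-zero $d_1\times d_2$ matrices, and let $p\ge2\log(d_1+d_2+1)$. Put $v^2=\max(\|\sum_i\mathbf EZ_iZ_i^\top\|,\|\sum_i\mathbf EZ_i^\top Z_i\|)$. Then, for an absolute constant $C_0$,*
$$\Big\|\sum_iZ_i\Big\|_{L_p}\le C_0\Big(\sqrt p\,v+p\,\big\|\max_i\|Z_i\|\big\|_{L_p}\Big).$$

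We also use hypercontractivity: a quadratic polynomial $q$ in Gaussian variables satisfies $\|q\|_{L_p}\le p\|q\|_{L_2}$ for $p\ge2$ (O'Donnell, 2014).

## 3. Spectral Approximation of Radial Kernels under Projection

Section 3.1 reduces the problem for Gaussian kernels to a bound that is linear in $Y$, and Section 3.2 establishes that bound. Section 3.3 contains the main theorem, and Section 3.4 the lower bounds. All proofs are in the supplementary material.

### 3.1. Linearization via Interpolation

One might hope to derive (1.1) from the fact that $S$ nearly preserves all norms in the span of the data. The following example shows the limit of this approach.

**Proposition 2.** *For all $d\geq1$ and $\eta>0$, there are $2d+1$ points in $\mathbb R^d$ and $\lambda>0$ such that $G_{1+\eta}$ is not a $(d\eta^2/2,\lambda)$-approximation of $G_1$.*

The matrix $G_{1+\eta}$ results from dilating the points by $\sqrt{1+\eta}$. An argument based only on distortion thus needs $\eta=O(\sqrt{\varepsilon/d})$. An oblivious subspace embedding with this distortion has $\Omega(d^2/\varepsilon)$ rows, although $s_\lambda\le2d+1$. We use a different sufficient condition.

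**Proposition 3.** *Suppose that $|Y_{ab}|\le D_{ab}/2$ for all $a,b$, and that*
$$\pm\,u\,G_u\circ Y\preceq\alpha\,(G_u+\lambda I)\qquad\text{for all }0<u\le t. \tag{3.1}$$
*Then, for every $\ell>0$ with $\alpha\ell\le1$, the matrix $\widetilde G_t$ is an $(\alpha\ell+ne^{-\ell}/\lambda,\ \lambda)$-approximation of $G_t$.*

This statement is deterministic. It replaces the higher-order terms of $\widetilde G_t-G_t$ by the first-order terms at all wider bandwidths, at the price of one logarithm.

### 3.2. First-order Bound via Fourier Representation

To verify (3.1), we isolate the property of $\Delta\mapsto G_t\circ Y_\Delta$ that concentration needs.

**Definition 4.** *Let $\mathcal A$ be a linear map from $\mathbb R^{d\times d}$ to the symmetric $n\times n$ matrices, with $\mathcal A(\Delta^\top)=\mathcal A(\Delta)$. For $r\ge1$, we call $\mathcal A$ $r$-bounded if there is $R\succeq0$ with $\|R\|\le1$ and $\operatorname{tr}R^2\le r$ such that*
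$$|u^\top\mathcal A(\Delta)v|\le\|\Delta\|_F\,\|Ru\|\,\|Rv\|\qquad\text{for all }\Delta,u,v. \tag{3.2}$$

**Lemma 5.** *Let $t,\lambda>0$, $N=G_t+\lambda I$ and $p\ge\max(2,\log(n^2/\lambda))$. The map*
$$\mathcal A_{t,\lambda}(\Delta):=\frac1{4p}\,N^{-1/2}\,(t\,G_t\circ Y_\Delta)\,N^{-1/2}$$
*is $(s_\lambda(G_t)+1)$-bounded.*

Lemma 5 is a matrix form of the level-two inequality from Fourier analysis (O'Donnell, 2014). The radius does not appear because $\|z_t\|^2=n$ wherever the points lie. The same identity underlies the bound of Avron et al. (2017b) for Fourier features.

We cannot apply (3.2) directly to $\Delta=S^\top S-I$, whose Frobenius norm is of order $d/\sqrt m$. For a random $S$, however, only $r$ matters.

**Lemma 6.** *There is an absolute constant $C$ such that every $r$-bounded map $\mathcal A$ satisfies the following.*

1. *For the Gaussian projection and $p\ge2\log(3nm)$,*
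$$\|\mathcal A(S^\top S-I)\|_{L_p}\le C\big(\sqrt{pr/m}+p^2r/m\big).$$
2. *For the sparse projection with $B\ge r$ and $p\ge2\log(3nmd)$,*
$$\|\mathcal A(S^\top S-I)\|_{L_p}\le C\big(\sqrt{pr/m}+p^3/\kappa\big).$$

The second part is proved by decoupling and repeated use of Theorem 1, a known method for matrix chaos (see Bandeira et al., 2025).

### 3.3. All Kernels via Scale Mixtures

A kernel in $\mathcal K$ can mix infinitely many scales, and its narrow components can have much larger statistical dimension than $K$. We index the scales by quantile. Let $t(v)$, $v\in(0,1)$, be a non-increasing function such that $t(V)$ has law $\mu$ when $V$ is uniform. Then $K=\int_0^1G_{t(v)}\,dv$.

**Lemma 7.** *The function $t\mapsto s_\lambda(G_t)$ is non-decreasing. Moreover, $s_{\lambda/v}(G_{t(v)})\le s_\lambda(K)$ for all $v\in(0,1)$.*

The first assertion is a special case of a majorization theorem of Bapat & Sunder (1985). The second lets us approximate the component at quantile $v$ with regularizer proportional to $\lambda/v$, whose integral diverges only logarithmically. We can now state the main result.

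**Theorem 8.** *There are absolute constants $C_1,C_2$ with the following property. Given $n,s\ge1$, $\varepsilon,\delta\in(0,1/2]$ and $\lambda_0\in(0,1]$, let $S$ be either*

- *the Gaussian projection with $\ell=\lceil C_1\log\frac{ns}{\varepsilon\delta\lambda_0}\rceil$ and $m=\lceil C_2s\ell^6/\varepsilon^2\rceil$, or*
- *the sparse projection with $\ell=\lceil C_1\log\frac{nds}{\varepsilon\delta\lambda_0}\rceil$, $\kappa=\lceil C_2\ell^5/\varepsilon\rceil$ and $B=\lceil2s\ell/\varepsilon\rceil$.*

*Fix any collection of at most $n$ points in $\mathbb R^d$. With probability at least $1-\delta$, (1.1) holds simultaneously for all $k\in\mathcal K$ and all $\lambda\ge\lambda_0$ such that $s_\lambda(K)\le s$.*

We say that such an $S$ has *parameters* $(n,s,\varepsilon,\delta,\lambda_0)$. The success event does not depend on the kernel. Hence the kernel, its bandwidth and $\lambda$ may be selected using the projected data and the labels, subject to the two stated conditions.

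### 3.4. Lower Bounds on the Dimension

**Theorem 9.**

1. *For every non-constant $k\in\mathcal K$ there are $\varepsilon_0,c_0>0$ such that the following holds. Let $K$ be the kernel matrix of $s\geq2$ points at pairwise distance one. If the kernel matrix of some $y_1,\dots,y_s\in\mathbb R^m$ is an $(\varepsilon_0,1)$-approximation of $K$, then $m\ge c_0s$.*
2. *Let $k(\rho)=e^{-\rho^2/2}$, let $s\ge2$ be an integer, let $\varepsilon$ be below an absolute constant, and let $d$ be sufficiently large. Suppose that a random $S\in\mathbb R^{m\times d}$ satisfies (1.1) with probability at least $0.9$ for every set of $s$ points. If $\lambda=\varepsilon^2/(128s^2)$, then $m=\Omega(s/\varepsilon^2)$.*
3. *If instead $\lambda=\varepsilon\,(\varepsilon/4s^2)^{s-1}$ in part 2, then $m=\Omega(s^2/\varepsilon^2)$.*

In all three parts $s_\lambda(K)\le s$. Part 1 separates spectral approximation from distance preservation, for which $O(\log n)$ dimensions suffice. Part 2 shows that Theorem 8 is optimal up to logarithmic factors. In part 3, $\log(1/\lambda)=O(s\log(s/\varepsilon))$. The bound $O(s/\varepsilon^2)$ of the linear kernel is therefore false for the Gaussian kernel, and a bound nearly linear in $s$ must depend on $\lambda$.

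## 4. Applications

### 4.1. Kernel Ridge Regression

The variance of kernel ridge regression and the cost of many kernel algorithms depend on the statistical dimension. Condition (1.1) alone does not bound $s_\lambda(\widetilde K)$, since $\widetilde K$ could have many eigenvalues of size $\varepsilon\lambda$. Applying Theorem 8 to small subsets of the data rules this out.

**Proposition 10.** *Fix $n$ points, $k\in\mathcal K$ and $\lambda>0$, and let $s\ge\max(1,s_\lambda(K))$. Let $S$ have parameters $(n,5s,\varepsilon,\delta/(n+1),\min(1,\lambda/n))$. With probability at least $1-\delta$, (1.1) holds and $s_\lambda(\widetilde K)\le6s$.*

Suppose we observe $y=g+\xi\in\mathbb R^n$, where the noise $\xi$ is independent of $S$, with mean zero and covariance $\nu^2I$. Kernel ridge regression on the projected points returns $\hat g=\widetilde K(\widetilde K+\lambda I)^{-1}y$. On the event of Proposition 10, every $g$ satisfies
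$$\begin{aligned}\mathbf E_\xi\|\hat g-g\|^2&=\lambda^2g^\top(\widetilde K+\lambda I)^{-2}g+\nu^2\operatorname{tr}\big(\widetilde K^2(\widetilde K+\lambda I)^{-2}\big)\\&\le\frac{\lambda}{1-\varepsilon}\,g^\top(K+\lambda I)^{-1}g+6\nu^2s .\end{aligned}$$
Up to constants, this is the standard risk bound on the original points (Avron et al., 2017b).

### 4.2. Kernel Operators of Distributions

Let $P$ be any probability distribution on $\mathbb R^d$. Let $T$ and $\widetilde T$ be the integral operators on $L_2(P)$ with kernels $k(\|x-x'\|)$ and $k(\|Sx-Sx'\|)$.

**Theorem 11.** *Let $s\geq1$, $\varepsilon,\delta\in(0,1/2]$ and $\lambda_0\in(0,1]$. Let $S$ have parameters $(\lceil1152/(\varepsilon\lambda_0)^2\rceil,\,8s,\,\varepsilon/18,\,\delta/2,\,1)$. With probability at least $1-\delta$,*
$$\pm(\widetilde T-T)\preceq\varepsilon(T+\lambda I)$$
*for all $k\in\mathcal K$ and all $\lambda\ge\lambda_0$ such that $\operatorname{tr}\big(T(T+\lambda I)^{-1}\big)\le s$.*

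For the Gaussian projection this gives $m=O(s\varepsilon^{-2}\log^6(s/\varepsilon\delta\lambda_0))$. There is no sample size in the bound and no assumption on $P$. The regularized approximation error of a target $g\in L_2(P)$ in the kernel's Hilbert space $\mathcal H$ is
$$\min_{f\in\mathcal H}\ \|f-g\|_{L_2(P)}^2+\lambda\|f\|_{\mathcal H}^2=\lambda\langle g,(T+\lambda I)^{-1}g\rangle.$$
Using functions of $Sx$ in place of functions of $x$ thus changes this error by a factor $1\pm O(\varepsilon)$, for all targets at once.

## 5. Conclusion

We showed that a random projection to $\widetilde O(s/\varepsilon^2)$ dimensions preserves all radial kernel matrices of statistical dimension at most $s$, and that this is optimal up to logarithmic factors. The main step is a deterministic reduction to first-order errors at wider bandwidths. Some dependence on $\log(1/\lambda)$ is necessary, but we have not determined its optimal power.

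---

# Supplementary Material

## A. Proofs

### A.1. Proof of Proposition 2

Take the points $0$ and $\pm he_i$ for $i\in[d]$. Let $c$ have entry $2d/h^2-d$ at the origin and $-1/h^2$ at the other points. By (2.2) and dominated convergence, as $h\to0$,
$$c^\top G_tc=\mathbf E\Big(\sum_i\frac{2-2\cos(h\sqrt t\,w_i)}{h^2}-d\Big)^2\longrightarrow\mathbf E\big(t\|w\|^2-d\big)^2=2dt^2+d^2(t-1)^2 .$$
The ratio of the limits at $t=1+\eta$ and $t=1$ is $(1+\eta)^2+d\eta^2/2$, which exceeds $1+d\eta^2/2$. Choose $h$ sufficiently small, and then $\lambda$ sufficiently small. ∎

### A.2. Proof of Proposition 3

For $u\in[0,t]$, let $M(u)=G_u\circ\widetilde G_{t-u}$. Then $M(t)=G_t$, $M(0)=\widetilde G_t$ and
$$M'(u)=\tfrac12\,(G_u\circ Y)\circ\widetilde G_{t-u}.$$
The matrix $\widetilde G_{t-u}$ is positive semidefinite with unit diagonal. By (3.1) and (2.3),
$$\pm M'(u)\preceq\frac{\alpha}{2u}\,\big(M(u)+\lambda I\big).$$
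For $c\ne0$, the positive function $\varphi(u)=c^\top(M(u)+\lambda I)c$ therefore satisfies $|(\log\varphi)'(u)|\le\alpha/(2u)$. Integrating from $u_0=te^{-\ell}$ to $t$ gives $|\log(\varphi(u_0)/\varphi(t))|\le\alpha\ell/2$. Since $\alpha\ell\le1$,
$$\pm\big(M(u_0)-G_t\big)\preceq\alpha\ell\,(G_t+\lambda I).$$

We treat the interval $[0,u_0]$ entrywise. Since $uD_{ab}+(t-u)\widetilde D_{ab}\ge tD_{ab}/2$,
$$|M'(u)_{ab}|\le\frac{D_{ab}}4\,e^{-tD_{ab}/4}\le\frac1t .$$
Hence $\|M(0)-M(u_0)\|\le ne^{-\ell}$. Adding the two bounds proves the claim. ∎

### A.3. Proof of Lemma 5

The matrix $Y_\Delta$ depends only on the symmetric part of $\Delta$, whose Frobenius norm is at most $\|\Delta\|_F$. We may thus assume that $\Delta$ is symmetric and $\|\Delta\|_F=1$.

Let $q=w^\top\Delta w-\operatorname{tr}\Delta$. Differentiating $\mathbf Ee^{\mathrm i\langle w,y\rangle}=e^{-\|y\|^2/2}$ twice gives
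$$\mathbf E\big[q\,e^{\mathrm i\langle w,y\rangle}\big]=-\,y^\top\Delta y\;e^{-\|y\|^2/2}.$$
Taking $y=\sqrt t(x_a-x_b)$ yields $t\,G_t\circ Y_\Delta=-\mathbf E[q\,z_tz_t^*]$.

We have $\mathbf Eq^2=2$, so hypercontractivity gives $\mathbf E|q|^p\le(\sqrt2\,p)^p$. Pointwise, $|q|\le4p+(4p)^{1-p}|q|^p$ and $0\preceq z_tz_t^*\preceq nI$. Therefore
$$\pm\,t\,G_t\circ Y_\Delta\preceq\mathbf E\big[|q|\,z_tz_t^*\big]\preceq4p\Big(G_t+n\big(\tfrac{\sqrt2}4\big)^pI\Big)\preceq4p\Big(G_t+\frac\lambda nI\Big).$$
The last step uses $\sqrt2/4<1/e$ and $p\ge\log(n^2/\lambda)$.

Define $R\succ0$ by $R^2=N^{-1/2}(G_t+\frac\lambda nI)N^{-1/2}$. Then $\|R\|\le1$ and $\operatorname{tr}R^2\le s_\lambda(G_t)+1$. We have shown that $\pm\mathcal A_{t,\lambda}(\Delta)\preceq R^2$. Equivalently, $\|R^{-1}\mathcal A_{t,\lambda}(\Delta)R^{-1}\|\le1$, which is (3.2). ∎

### A.4. Proof of Lemma 6

After an orthogonal change of basis, assume $R=\operatorname{diag}(\theta_1,\dots,\theta_n)$. Let $A_{ij}=\mathcal A(e_ie_j^\top)=A_{ji}$, and let $\mathbf A=[A_{ij}]$ be the $dn\times dn$ block matrix. We claim that
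$$\|A_{ij}\|\le1,\qquad\sum_{i,j}A_{ij}^2\preceq rR^2\preceq rI,\qquad\|\mathbf A\|\le r. \tag{A.1}$$

The first bound is immediate from (3.2). For the second, the functional $\Delta\mapsto e_a^\top\mathcal A(\Delta)v$ has norm at most $\theta_a\|Rv\|$. Thus $\sum_{i,j}(e_a^\top A_{ij}v)^2\le\theta_a^2\|Rv\|^2$, and we sum over $a$. For the third, write $U,V\in\mathbb R^{dn}$ as families $(u_a)_{a\le n}$ and $(v_b)_{b\le n}$ of vectors in $\mathbb R^d$. Then
$$U^\top\mathbf AV=\sum_{a,b}e_a^\top\mathcal A(u_av_b^\top)e_b\le\Big(\sum_a\theta_a\|u_a\|\Big)\Big(\sum_b\theta_b\|v_b\|\Big)\le r\|U\|\|V\|.$$

Below, $\lesssim$ hides absolute constants. We also use that the maximum of at most $e^p$ non-negative variables has $L_p$ norm at most $e$ times the largest of their $L_p$ norms.

**Gaussian projection.** The matrix $\mathcal A(S^\top S-I)$ is the average of $m$ independent copies of $Q=\mathcal A(ww^\top-I)$. We have $\mathbf EQ=0$ and
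$$\mathbf EQ^2=2\sum_{i,j}A_{ij}^2\preceq2rR^2 .$$
In particular, $\mathbf E\|Q\|_F^2\le2r^2$. By the triangle inequality in $L_{p/2}$ and hypercontractivity,
$$\|Q\|_{L_p}^2\le\sum_{a,b}\|Q_{ab}\|_{L_p}^2\le2p^2r^2 .$$
Theorem 1 now gives part 1.

**Sparse projection.** The matrix $\mathcal A(S^\top S-I)$ is the average of $\kappa$ independent copies of
$$Q=\sum_{i\ne j}\sigma(i)\sigma(j)\,\mathbf 1[h(i)=h(j)]\,A_{ij}.$$
Here $\mathbf EQ=0$ and $\mathbf EQ^2=\frac2B\sum_{i\ne j}A_{ij}^2\preceq\frac{2r}BI$. By Theorem 1,
$$\|\mathcal A(S^\top S-I)\|_{L_p}\lesssim\sqrt{\frac{pr}{\kappa B}}+\frac p\kappa\,\|Q\|_{L_p}.$$
It remains to prove $\|Q\|_{L_p}\lesssim p^2$.

For $J\subseteq[d]$, let $Q_J$ be the part of the sum with $i\in J$ and $j\notin J$. For a uniformly random $J$ we have $Q=4\,\mathbf E_JQ_J$, so it suffices to bound $\|Q_J\|_{L_p}$ for each fixed $J$. For $v\in[B]$ and $j\notin J$, put
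$$F_{vj}=\sum_{i\in J}\sigma(i)\,\mathbf 1[h(i)=v]\,A_{ij},$$
and let $\mathbf F$ be the vertical stack of these symmetric matrices. Then $Q_J=\sum_{j\notin J}\sigma(j)F_{h(j),j}$.

Condition on the variables indexed by $J$. The summands of $Q_J$ are then independent with mean zero, and their total variance is $\mathbf F^\top\mathbf F/B$. Applying Theorem 1 conditionally and then taking $L_p$ norms gives
$$\|Q_J\|_{L_p}\lesssim\sqrt{p/B}\;\|\mathbf F\|_{L_p}+p\,\Big\|\max_{v,j}\|F_{vj}\|\Big\|_{L_p}. \tag{A.2}$$

By (A.1), each $F_{vj}$ is a sum of independent mean-zero matrices of norm at most $1$, with variance at most $r/B\le1$. Hence $\|F_{vj}\|_{L_p}\lesssim p$. There are at most $Bd\le e^p$ of them, so the second term of (A.2) is $\lesssim p^2$.

For the first term, let $H_i$ be the vertical stack of $(A_{ij})_{j\notin J}$. Then $\mathbf F=\sum_{i\in J}Z_i$, where $Z_i=\sigma(i)\,e_{h(i)}\otimes H_i$. The matrix $[H_i]_{i\in J}$ is a submatrix of $\mathbf A$. Thus (A.1) gives
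$$\|Z_i\|^2\le r,\qquad\Big\|\sum_i\mathbf EZ_i^\top Z_i\Big\|\le r,\qquad\Big\|\sum_i\mathbf EZ_iZ_i^\top\Big\|=\frac1B\Big\|\sum_iH_iH_i^\top\Big\|\le\frac{r^2}B\le r .$$
By Theorem 1, $\|\mathbf F\|_{L_p}\lesssim p\sqrt r$. Since $B\ge r$, the first term of (A.2) is $\lesssim p^{3/2}$. ∎

### A.5. Proof of Lemma 7

For $t'\ge t$, equation (2.2) gives $G_{t'}=\mathbf E[UG_tU^*]$, where $U=\operatorname{diag}(z_{t'-t})$ is unitary. Concavity and unitary invariance give $s_\lambda(G_{t'})\ge s_\lambda(G_t)$.

Next, $K\succeq\int_0^vG_{t(v')}\,dv'$, and $t(v')\ge t(v)$ for $v'\le v$. By monotonicity, concavity and the first assertion,
$$s_\lambda(K)\ge s_{\lambda/v}\Big(\frac1v\int_0^vG_{t(v')}\,dv'\Big)\ge\frac1v\int_0^vs_{\lambda/v}(G_{t(v')})\,dv'\ge s_{\lambda/v}(G_{t(v)}).\qquad∎$$

### A.6. Proof of Theorem 8

We write the proof for $n$ points. Every estimate remains valid if there are fewer. Set
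$$p=\ell,\qquad r=2s\ell,\qquad\beta=\frac{\varepsilon}{32\ell^2},\qquad\lambda_1=\frac{\lambda_0}\ell .$$

**Constants.** For both projections, $\sqrt{pr/m}\le\sqrt{2/C_2}\,\varepsilon/\ell^2$. The remaining term in Lemma 6 is at most $2\varepsilon/(C_2\ell^2)$, and $B\ge r$ in the sparse case. We can therefore fix $C_2$, independently of $C_1$, so that both bounds of Lemma 6 are at most $\beta/e$.

We then fix $C_1$ so large that $\ell\ge2$, the condition on $p$ in Lemma 6 holds, and
$$\ell\ge\log(n^2/\lambda_1),\qquad2n^2\ell\,e^{-\ell}\le\delta,\qquad ne^{-\ell}\le\beta\lambda_1. \tag{A.3}$$
This is possible because each condition asks $e^\ell$ to exceed a fixed polynomial in $\ell$ and in the argument of the logarithm defining $\ell$. By Markov's inequality, every fixed $r$-bounded map satisfies
$$\Pr\big[\|\mathcal A(S^\top S-I)\|>\beta\big]\le e^{-\ell}. \tag{A.4}$$

**The success event.** For $t>0$, let $\lambda(t)$ be the smallest $\lambda\ge\lambda_1$ with $s_\lambda(G_t)\le s\ell$. Call $t\in\{2^j:j\in\mathbb Z\}$ *active* if $tD_{ab}\in[e^{-\ell},e^\ell]$ for some pair $a,b$. Each pair makes at most $3\ell+1$ values active. We apply (A.4) to two families of maps, neither of which depends on $S$:

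- the maps $\mathcal A_{t,\lambda(t)}$ for active $t$, which are $r$-bounded by Lemma 5;
- the maps $\Delta\mapsto\frac{(Y_\Delta)_{ab}}{D_{ab}}\,e_1e_1^\top$ for pairs with $D_{ab}>0$, which are $r$-bounded with $R=e_1e_1^\top$.

There are at most $2n^2\ell$ maps in total. With probability at least $1-\delta$, all of them have norm at most $\beta$ at $S^\top S-I$. The rest of the proof is deterministic on this event.

**First-order bounds at all scales.** The second family gives $|Y_{ab}|\le D_{ab}/2$ for all pairs. The first gives, for active $t$,
$$\pm\,t\,G_t\circ Y\preceq4\ell\beta\,\big(G_t+\lambda(t)I\big). \tag{A.5}$$
Now let $t$ be an inactive power of two. With $x=tD_{ab}$, each non-zero entry of $tG_t\circ Y$ has absolute value at most
$$\tfrac x2e^{-x/2}\le\min(x/2,\,4/x)\le4e^{-\ell}.$$
By (A.3), the bound (A.5) holds for these $t$ as well.

For arbitrary $u>0$, let $t$ be the power of two with $t\le u<2t$. Applying (2.3) to (A.5) with $H=G_{u-t}$, and using $\lambda(t)\le\lambda(u)$ from Lemma 7, we get
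$$\pm\,u\,G_u\circ Y\preceq8\ell\beta\,\big(G_u+\lambda(u)I\big).$$

**Gaussian kernels.** Suppose that $\lambda'\ge\lambda_1$ and $s_{\lambda'}(G_t)\le s\ell$. By Lemma 7, $\lambda(u)\le\lambda'$ for all $u\le t$. Thus (3.1) holds with regularizer $\lambda'$ and $\alpha=8\ell\beta=\varepsilon/(4\ell)$. Proposition 3 and (A.3) give
$$\pm(\widetilde G_t-G_t)\preceq\tfrac\varepsilon2\,(G_t+\lambda'I). \tag{A.6}$$
For $t=0$ this is trivial.

**Mixtures.** Let $k\in\mathcal K$ and $\lambda\ge\lambda_0$ satisfy $s_\lambda(K)\le s$. For $v\in(0,1)$, put $\lambda'=\lambda/(v\ell)\ge\lambda_1$. Lemma 7 gives
$$s_{\lambda'}(G_{t(v)})\le\ell\,s_{\lambda/v}(G_{t(v)})\le s\ell,$$
so (A.6) applies. We use it for $v\ge e^{-\ell}$. For smaller $v$ we use $\|\widetilde G_t-G_t\|\le n$. Integrating over $v$,
$$\pm(\widetilde K-K)\preceq ne^{-\ell}I+\frac\varepsilon2\int_{e^{-\ell}}^1\Big(G_{t(v)}+\frac{\lambda}{v\ell}I\Big)dv\preceq ne^{-\ell}I+\frac\varepsilon2(K+\lambda I).$$
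Finally, $ne^{-\ell}\le\varepsilon\lambda/2$ by (A.3). This proves (1.1). ∎

### A.7. Proof of Theorem 9

**Part 1.** The function $k$ is strictly decreasing. Put
$$\varepsilon_0=\tfrac12\min\big(k(\tfrac12)-k(1),\ k(1)-k(2)\big),\qquad\gamma=\int te^{-4t}\,d\mu(t)>0 .$$
Let tildes refer to the points $y_a$. Testing (1.1) on $e_a-e_b$ gives $|\widetilde K_{ab}-k(1)|\le2\varepsilon_0$. Hence all distances $\|y_a-y_b\|$ with $a\neq b$ lie in $[1/2,2]$.

Translate the points to have mean zero. Then $\|y_a\|\le2$ and
$$\sum_a\|y_a\|^2=\frac1s\sum_{a<b}\|y_a-y_b\|^2\ge\frac{s-1}8 .$$
For some coordinate $j$, the vector $c=(y_{a,j})_{a\le s}$ thus has $\|c\|^2\ge(s-1)/(8m)$. Its entries sum to zero.

Write $(\widetilde G_t)_{ab}=\omega_a\omega_be^{t\langle y_a,y_b\rangle}$, where $\omega_a=e^{-t\|y_a\|^2/2}\ge e^{-2t}$. Expand the exponential into monomials in the products $y_{a,i}y_{b,i}$. Each contributes a positive semidefinite matrix. Keeping only $t\,y_{a,j}y_{b,j}$ gives
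$$c^\top\widetilde G_tc\ge t\Big(\sum_a\omega_ac_a^2\Big)^2\ge te^{-4t}\|c\|^4 .$$
Hence $c^\top\widetilde Kc\ge\gamma\|c\|^4$. On the other hand, $c^\top Kc\le\|c\|^2$, so (1.1) gives $c^\top\widetilde Kc\le2\|c\|^2$. It follows that $m\ge\gamma(s-1)/16\geq\gamma s/32$.

For the other two parts we use a theorem of Nelson & Nguyen (2014). Let $\eta<1/3$. Suppose that, for each $j$-dimensional subspace of $\mathbb R^d$, a random $S$ preserves all norms in it up to $1\pm\eta$ with probability at least $0.9$. Then $m=\Omega(\min(d,j/\eta^2))$.

We assume $\varepsilon\le1/16$ and put $j=s-1$. We also need a simple observation. Suppose the data contain $0$ and $hu$, where $\|u\|=1$, $h^2\le1/2$ and $\lambda\le h^2$. Testing (1.1) on the difference of these two points gives $1-e^{-h^2\|Su\|^2/2}\le h^2$. Therefore
$$\|Su\|^2\le4. \tag{A.7}$$

**Part 2.** Let $u_1,\dots,u_j$ be orthonormal. Take the points $0,hu_1,\dots,hu_j$ with $h^2=\varepsilon/(128s)$, so that $\lambda=\varepsilon h^2/s$. Assume (1.1).

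For a unit vector $u=\sum_ic_iu_i$, let $c=(-\sum_ic_i,c_1,\dots,c_j)$. Then $\|c\|_1^2\le4s$ and $\|c\|^2\le s$. By (A.7), all squared distances before and after projection are at most $16h^2$. Since the entries of $c$ sum to zero and $|e^{-x}-1+x|\le x^2/2$ for $x\ge0$,
$$|c^\top Kc-h^2|\le\varepsilon h^2,\qquad\big|c^\top\widetilde Kc-h^2\|Su\|^2\big|\le\varepsilon h^2 .$$
Together with (1.1), this gives $|\|Su\|^2-1|\le4\varepsilon$ for every unit vector $u$ in the span. Hence $m=\Omega(s/\varepsilon^2)$.

**Part 3.** For a unit vector $u$, take the points $0,hu,\dots,jhu$ with $h^2=\varepsilon/s^2$, so that $\lambda=\varepsilon(h^2/4)^j$. Assume (1.1), and let $\tau=\|Su\|^2$, which is at most $4$ by (A.7).

Let $c_a=(-1)^a\binom ja$ for $0\le a\le j$. By (2.2), $c^\top Kc=\psi(1)$ and $c^\top\widetilde Kc=\psi(\tau)$, where
$$\psi(t)=\mathbf E\big(2\sin(h\sqrt t\,w_1/2)\big)^{2j}.$$
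Put $\Gamma=h^{2j}(2j-1)!!$. The inequalities $x^{2j}(1-jx^2/3)\le\sin^{2j}x\le x^{2j}$ give, for $0\le t\le4$,
$$\Gamma t^j\ge\psi(t)\ge\Gamma t^j\Big(1-\frac{j(2j+1)h^2t}{12}\Big)\ge(1-\varepsilon)\Gamma t^j .$$
Since $\lambda\|c\|^2\le\lambda4^j\le\varepsilon\Gamma$, condition (1.1) implies $|\psi(\tau)-\psi(1)|\le2\varepsilon\Gamma$. Therefore
$$1-3\varepsilon\le\tau^j\le\frac{1+2\varepsilon}{1-\varepsilon},$$
and so $|\tau-1|=O(\varepsilon/s)$. The lower bound for one-dimensional subspaces gives $m=\Omega(s^2/\varepsilon^2)$. ∎

### A.8. Proof of Proposition 10

Let $\zeta=\lambda/n$, $A=K+\zeta I$ and $\widetilde A=\widetilde K+\zeta I$. Then $s_\lambda(A)\le s+1$. For $J\subseteq[n]$ and $a\notin J$, consider the Schur complement
$$\rho_a(J)=\frac{\det A_{J\cup\{a\}}}{\det A_J}=\min\big\{c^\top Ac:\ c_a=1,\ \operatorname{supp}c\subseteq J\cup\{a\}\big\},$$
where $A_J$ is the principal submatrix indexed by $J$. Define $\tilde\rho_a(J)$ in the same way from $\widetilde A$.

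We select $J$ by a known determinantal calculation (Dereziński et al., 2020). Draw $J$ with probability proportional to $\lambda^{-|J|}\det A_J$. Differentiating $\log\det(I+xA/\lambda)$ at $x=1$ gives $\mathbf E|J|=s_\lambda(A)$. Also,
$$\sum_J\lambda^{-|J|}\sum_{a\notin J}\det A_{J\cup\{a\}}=\lambda\sum_J|J|\,\lambda^{-|J|}\det A_J ,$$
so $\mathbf E\sum_{a\notin J}\rho_a(J)=\lambda s_\lambda(A)$. Hence there is a set $J$, independent of $S$, with
$$|J|+\frac1\lambda\sum_{a\notin J}\rho_a(J)\le2(s+1)\le4s .$$

Apply Theorem 8 to the whole dataset with regularizer $\lambda$, and to each subset $J\cup\{a\}$ with regularizer $\zeta$. These subsets have at most $5s$ points, so their statistical dimension is at most $5s$. With probability at least $1-\delta$, all these applications succeed. Then (1.1) holds, and the variational formula gives $\tilde\rho_a(J)\le(1+\varepsilon)\rho_a(J)$ for all $a\notin J$.

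By block elimination, $\widetilde A$ is the sum of a positive semidefinite matrix of rank $|J|$ and one of trace $\sum_{a\notin J}\tilde\rho_a(J)$. By Weyl's inequality, the eigenvalues of $\widetilde A$ after the largest $|J|$ sum to at most this trace. Therefore
$$s_\lambda(\widetilde K)\le s_\lambda(\widetilde A)\le|J|+\frac1\lambda\sum_{a\notin J}\tilde\rho_a(J)\le(1+\varepsilon)\,4s\le6s.\qquad∎$$

### A.9. Proof of Theorem 11

Let $n=\lceil1152/(\varepsilon\lambda_0)^2\rceil$ and $\eta=\sqrt{8/n}\le\varepsilon\lambda_0/12$. Draw $x_1,\dots,x_n$ from $P$, independently of each other and of $S$. We show that if $S$ violates the conclusion, then the success event of Theorem 8 fails with conditional probability at least $1/2$. That event fails with probability at most $\delta/2$ overall, so the theorem follows.

Fix such an $S$. There are $k$ and $\lambda$ as in the statement, and a unit vector $f\in L_2(P)$, such that
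$$|\langle f,(\widetilde T-T)f\rangle|>\varepsilon(\omega+\lambda),\qquad\omega:=\langle f,Tf\rangle.$$
Let $\phi$ and $\tilde\phi$ be unit-norm feature maps of the kernels of $T$ and $\widetilde T$. Then $\omega=\|\mathbf Ef(x)\phi(x)\|^2\le1$, and the analogous identity holds for $\widetilde T$. Put $c=(f(x_a))_{a\le n}$. By Markov's inequality, each of the following four events has probability at least $7/8$:

1. $\|\frac1n\sum_ac_a\phi(x_a)-\mathbf Ef(x)\phi(x)\|\le\eta$, since the expected square of this norm is at most $1/n$.
2. The same bound holds for $\tilde\phi$.
3. $\|c\|^2\le8n$.
4. $s_{n\lambda}(K)\le8s$.

For the last event, $K/n$ and $T$ have the same non-zero eigenvalues as the empirical and population second-moment operators of $\phi$, respectively. Concavity then gives $\mathbf E\,s_{n\lambda}(K)\le s$.

With probability at least $1/2$, all four events hold. In that case
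$$\frac{|c^\top(\widetilde K-K)c|}{n^2}>\varepsilon(\omega+\lambda)-6\eta\ge\frac\varepsilon2(\omega+\lambda),$$
while
$$\frac{c^\top(K+n\lambda I)c}{n^2}\le\omega+3\eta+8\lambda\le9(\omega+\lambda).$$
Thus $\widetilde K$ is not an $(\varepsilon/18,n\lambda)$-approximation of $K$, although $n\lambda\ge1$ and $s_{n\lambda}(K)\le8s$. The success event of Theorem 8 therefore fails. ∎
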